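\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\dist}{dist}

\title{A Jordan Theorem for Fractional Symmetries of Euclidean Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifted solvers compress a convex quadratic program by merging variables that color refinement cannot tell apart. For kernel machines these variables are data points, and the resulting fractional symmetries need not come from any group. What do they look like geometrically? We show that every color class of a dataset in $\R^d$ is a disjoint union of at most $C(d)$ congruent orbits of finite abelian groups of isometries. The constant depends on the dimension alone. This extends the orbit form of Jordan's theorem on finite linear groups to all finite sets in which every point sees the same multiset of distances. The group must be allowed to vary from orbit to orbit: in $\R^5$ there are arbitrarily large color classes with at most $24$ symmetries. As consequences, exact lifting of Gaussian kernel machines on rational data saves at most a constant factor in fixed dimension, and the optimal number of lifted variables for an $\varepsilon$-dense subset of the unit ball is $\Theta(\varepsilon^{-\lceil d/2\rceil})$.
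\end{abstract}

\section{Introduction}
Lifted inference solves a model by treating indistinguishable variables as one. \citet{MKK} brought this idea to convex quadratic programs (QPs). They showed that variables may be merged along an equitable partition, or fractional symmetry. Such a partition is found quickly by color refinement and can be coarser than the orbit partition. When the QP is built from a dataset, one would like to know which geometric feature of the data is being exploited. They observed that fractional symmetries need not correspond to groups, and left their characterization open.

We answer this question for counting partitions, the fractional symmetries that \citet{MKK} showed to survive kernelization. For the Gaussian kernel they are the only ones, apart from finitely many bandwidths. Our main result says that each class consists of boundedly many congruent pieces, each an orbit of a finite abelian group. In three dimensions a large class is thus a union of a few regular polygons. In general it is a union of a few lattices on flat tori. We assume nothing about the number, spacing or position of the points.

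For classes that are orbits, this follows from Jordan's theorem of 1878. A color class, however, comes with no group, and with no information about triples of points. In fact its symmetry group may be tiny. The groups in our theorem therefore have to be constructed piece by piece from counts of distances.

After discussing related work, we review exact symmetries and show that they fail to explain color classes. We then prove the structure theorem and use it to determine how far kernel machines can be lifted.

\section{Prior Art}
Color refinement was used to compress linear programs by \citet{GKMS}, convex QPs by \citet{MKK}, and convex empirical risk minimization by \citet{ZC}. These works show that the compression is sound. On point clouds, the main question studied has been whether Weisfeiler--Leman tests distinguish non-congruent inputs. Color refinement does not \citep{PC}, while the $(d-1)$-dimensional test does \citep{DR}. We ask instead what a single class can look like.

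In geometric measure theory, the counting measure on a color class is called uniformly distributed. \citet{KP} showed that a finite set of this kind in the plane is a regular polygon or a union of two. \citet[Question~5]{LP} ask for a classification of the zero-dimensional uniformly distributed measures in all dimensions. They need not be homogeneous; see \citet{PTS} for an infinite planar example and a discussion of an earlier finite one. Qualitative conclusions, such as being algebraic or having finitely many orbits, say nothing about a finite set. The issue there is a bound that is uniform in the set. We know of no earlier structure theorem of this kind in general dimension.

Our proof borrows several ideas. Gaussian moments are used as in \citet{Preiss}, and configurations that agree on a half-space as in \citet{BL}. Passing from congruent neighborhoods to global symmetry goes back to \citet{DDSG}. Counting scales by $60^\circ$ angles is the short basis trick of \citet{Gromov}. Finding patterns by hypergraph removal is the standard route to the multidimensional Szemer\'edi theorem \citep{Gowers}.

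\section{Exact Symmetries of Euclidean Datasets}
A {\bf dataset} is a finite subset of $\R^d$. A partition of the indices of a symmetric matrix $Q$ is {\bf equitable} if, for all classes $P,P'$, the sum $\sum_{j\in P'}Q_{ij}$ is the same for all $i\in P$. A partition of a dataset is a {\bf counting partition} if, for all classes $P,P'$, the multiset of distances from $x$ to the points of $P'$ is the same for all $x\in P$. This includes the counting partitions of the Gram matrix in the sense of \citet{MKK}. Color refinement on the distance matrix computes the coarsest one. Taking $P'=P$ shows that every class is {\bf distance-invariant}: all its points have the same multiset of distances to the class.

The orbits of a group of symmetries form a counting partition. By \citet{Jordan}, every finite subgroup of $O(d)$ has a normal abelian subgroup of index bounded in terms of $d$. So each orbit splits into boundedly many congruent orbits of an abelian group. One might hope that a color class is always a union of a few orbits. This is false.

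\begin{example}
Take unit vectors $u_1,u_2,u_3\in\R^3$ with mutual inner products $1/2$, and unit vectors $w_1,w_2,w_3\in\R^2$ with mutual inner products $-1/2$. Let $X_n\subset\R^5$ consist of the three regular $n$-gons
\[
x_i(\theta)=(\cos\theta\;u_i,\ \sin\theta\;w_i),\qquad \theta\in\tfrac{2\pi}{n}\Z .
\]
Then $\ip{x_i(\theta)}{x_j(\phi)}$ equals $\cos(\theta-\phi)$ for $i=j$ and $\frac12\cos(\theta+\phi)$ otherwise. So $X_n$ is a single color class.
\end{example}

\begin{proposition}\label{prop:twist}
For $n\ge7$, the set $X_n$ has at most $24$ symmetries, and hence at least $n/8$ orbits.
\end{proposition}
\begin{proof}
Since $\cos(2\pi/n)>1/2$, nearest neighbors lie in the same polygon, so symmetries permute the polygons. One that preserves each polygon acts on the $i$th by $\theta\mapsto\epsilon_i\theta+\alpha_i$ with $\epsilon_i=\pm1$. Preserving $\cos(\theta+\phi)$ forces $\epsilon_i=\epsilon_j$ and $\alpha_i+\alpha_j=0$ for $i\ne j$. Thus $\alpha_1=\alpha_2=\alpha_3\in\{0,\pi\}$, leaving at most $4\cdot3!$ symmetries in all.
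\end{proof}

In particular, points with equal sorted distances need not lie in one orbit, contrary to Proposition~3 of \citet{MKK}. Each polygon has many rotations, but they do not fit together.

\section{Fractional Symmetry of Euclidean Datasets}
Our main result is that every color class is built from a few symmetric pieces, as in the example.

\begin{theorem}\label{thm:main}
For every $d$ there is a constant $C(d)$ with the following property. Every finite distance-invariant subset of $\R^d$, and so every class of a counting partition, is a disjoint union of at most $C(d)$ mutually congruent sets, each of which is an orbit of a finite abelian group of isometries.
\end{theorem}

The proof climbs through the scales of the set. Suppose that at some scale the set is covered by copies of one abelian orbit, initially a single point. We collapse these copies to labeled points and show that the result is periodic (Lemma~\ref{lem:periodic}). It follows that the copies line up on a few larger tori (Proposition~\ref{prop:tori}), where they form a few larger orbits (Propositions~\ref{prop:periods} and~\ref{prop:grow}). An angle argument shows that this can happen at most $3^d$ times.

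\paragraph{Periodicity at a Single Scale:}
The labels in the following lemma may lie in a non-archimedean field. This will let us record differences that are invisible at the current scale.

\begin{lemma}\label{lem:periodic}
Let $\bR\supseteq\R$ be a real closed field and $\emptyset\ne Y\subset\R^d\times\bR^e$. Call the first component $\hat y$ of $y$ its position, and assume that every bounded set of positions carries finitely many points. Put $\delta(y,z)=(|\hat y-\hat z|^2,|y-z|^2)$. Suppose that for each $\gamma$ the number of $y\in Y$ with $\delta(z,y)=\gamma$ is independent of $z\in Y$.

Then some group $\Z^k$ of $\delta$-preserving permutations has finitely many orbits on $Y$. Each orbit has $\Theta(R^k)$ points with $|\hat y|\le R$. The orbits of a subgroup of infinite index have $O(R^{k-1})$ such points, uniformly.
\end{lemma}

\begin{proof}
Balls and translations refer to positions. The ball of radius $R$ about a point has a fixed size $n(R)$ and one of finitely many $\delta$-patterns. The \emph{limit} of a sequence of configurations along an ultrafilter consists of the sequences of points with bounded positions. We view them as points over the ultrapower field and give them the limiting positions. A nonempty limit of translates of $Y$ has the same counts as $Y$, and each finite part of it is $\delta$-isomorphic to a part of $Y$. So it can again be realized in $\R^d\times\bR^e$. Up to bijections preserving $\delta$ and positions, the limits with a point at position $0$ form a compact space. Hence among these limits there is a minimal nonempty family $\cM$ closed under translations and nonempty limits. Each member of $\cM$ is a limit of translates of any other.

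\emph{Step 1: there are a subspace $U$ and a constant $C_0$ such that the positions of every $Z\in\cM$ are within Hausdorff distance $C_0$ of a translate of $U$.}

Fix $z\in Z$ and $0<t\le1$. Give $y\in Z$ the probability $e^{-t|\xi|^2}/I(t)$, where $\xi=\hat y-\hat z$. The normalizer $I(t)$ does not depend on $z$. By covering, $n(2R)\le5^dn(R)$. Hence $I(t/4)\le 5^dI(t)$, that is, $\mathbb{E}e^{3t|\xi|^2/4}\le5^d$. Put $b_t(z)=\mathbb{E}\xi$ and $Q_t=2t\,\mathbb{E}\xi\xi^T$. Replacing $z$ by $z'$ multiplies the probabilities by $e^{2t\ip v\xi-t|v|^2}$, where $v=\hat z'-\hat z$. Expanding the total mass and the mean gives
\[
\ip v{b_t(z)}=O(1),\qquad b_t(z')=b_t(z)+Q_tv-v+O(\sqrt t),
\]
with constants depending only on $d$ and $|v|$. By minimality and compactness there is $R_0$ such that the vectors $v$ with $|v|\le R_0$ span all differences of positions, for every $Z$ and $z$. They have finitely many possible Gram matrices, so $b_t(z)$ is uniformly bounded. Therefore, if $Q$ is a limit point of $Q_t$ as $t\to0$, all $v$ lie within bounded distance of $\ker(Q-\mathrm{Id})$.

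Let $U$ be the smallest subspace from which the differences of positions have bounded distance. By minimality, $U$ and the bound are common to all members of $\cM$. We have shown that $Q$ is always the identity on $U$. Suppose the projection of the positions to $U$ misses arbitrarily large balls. Then in the limit we find $Z\in\cM$, $z\in Z$ and a unit vector $u\in U$ with $\ip\xi u\ge0$ for all $y$. As $\mathbb{E}\ip\xi u$ is bounded, $\sqrt t\ip\xi u\to0$ in probability. Uniform integrability gives $\ip u{Qu}=0$, a contradiction.

\emph{Step 2: defects.}
For a subspace $E\subseteq U$ let $\pi_E$ be the orthogonal projection onto $U\cap E^\perp$. An \emph{$E$-tube} of radius $r$ is the preimage under $\pi_E$ of an open ball of radius $r$. The \emph{$j$-rank} of a set of points is the dimension of the space of functions on it given by polynomials of degree at most $j$ in all $d+e$ coordinates. It is determined by $\delta$. Let $\beta(E,r,j)$ be the largest $j$-rank of the part of a member of $\cM$ in an $E$-tube of radius $r$. Since tubes are open and $\cM$ is minimal, every member attains this maximum in some tube.

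An \emph{$E$-defect} consists of $Z\in\cM$ and two disjoint nonempty sets $D^+,D^-$ of points over the same field, with positions in $E^\perp$, such that:
\begin{enumerate}
\item[(a)] for all $z\in Z$ and $p\in D^\pm$ there is $q\in D^\mp$ with $\delta(z,p)=\delta(z,q)$;
\item[(b)] for all $E\subseteq E'\subseteq U$ and all $r,j$, the part of $Z\cup D^+$ in any $E'$-tube of radius $r$ has $j$-rank at most $\beta(E',r,j)$;
\item[(c)] $D^+$ and $D^-$ each have at most $n(2R)$ points in any ball of radius $R$, and the positions of $Z\cup D^+$ are within $C_0$ of a translate of $U$.
\end{enumerate}

\emph{Claim.} Suppose $(Z_m,D_m^+,D_m^-)$ satisfy this definition, except that (a) is only required for $z$ in an open ball $B(c_m,R_m)$. Suppose $c_m$ is the projection to $E^\perp$ of a position of $Z_m$, and $R_m\to\infty$. Suppose the ball misses $D_m^\pm$ and has a point of $D_m^+$ on its boundary. Then there is an $E'$-defect for some $E'\supsetneq E$.

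To see this, move the boundary point to position $0$ and take a limit $(Z,D^+,D^-)$. Conditions (b) and (c) persist. The vectors $c_m/R_m$ tend to a unit vector $u\in U\cap E^\perp$. Now $\ip{\hat p}u\le0$ on $D^\pm$, and (a) holds whenever $\ip{\hat z}u>0$. Put $E'=E+\R u$. Replace $Z$ by the limit of its translates by $-nu$, and keep only the points of $D^\pm$ with position in $u^\perp$. These translations preserve all tubes relevant to $E'$, so (b) and (c) hold.

A point of the new $Z$ is a sequence $z_n$ with $\hat z_n=nu+a_n$ and $a_n$ bounded. For a retained point $p$, its partners $q_n$ in (a) satisfy
\[
|a_n-\hat q_n|^2+2n|\ip{\hat q_n}u|=|a_n-\hat p|^2 .
\]
So $\hat q_n$ is bounded, $q_n$ is constant along the ultrafilter, and its position lies in $u^\perp$. This proves (a) and the claim.

\emph{Step 3: there are no defects.}
Otherwise take one with $E$ maximal. Suppose there are $E$-tubes of arbitrarily large radius missing $D^+$. By Step~1 there are positions of $Z$ whose projections $c_m$ to $E^\perp$ are arbitrarily far from $D^+$. By (a), each $c_m$ is equally far from $D^+$ and $D^-$. The claim then contradicts maximality.

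So for some $r$, every $E$-tube of radius $r$ contains a point $p\in D^+$. For $z\in Z$ in that tube, the partner $q$ of $p$ has position within $4r+4C_0$ of $\hat p$. There are at most $j=n(8r+8C_0)$ such $q$. The product over them of the affine functions $z\mapsto|z-q|^2-|z-p|^2$ vanishes on the part of $Z$ in the tube, but not at $p$. Adding $p$ therefore raises the $j$-rank. For a tube in which $Z$ attains $\beta(E,r,j)$, this contradicts (b).

\emph{Step 4: conclusion.}
Fix $Z\in\cM$ inside $\R^d\times\bR^e$. Let $Y'$ be an image of $Y$ under isometries of the two factors. There is an $m$ such that $Y'=Z$ whenever they agree on the ball of radius $m$ about a point of $Z$. Indeed, otherwise the claim applies to $E=0$, $D^+=Z\setminus Y'$ and $D^-=Y'\setminus Z$, since (a) holds at common points by equality of the counts.

A $\delta$-isomorphism of finite sets extends to isometries of the two factors. Every ball of $Z$ occurs in $Y$, so $Z$ is an image of $Y$. Likewise, points of $Y$ whose $m$-balls have the same pattern are related by a $\delta$-preserving permutation. So the group of these permutations has finitely many orbits. Its elements are determined by their values on an affine basis. Hence it acts on the affine hull of the positions with finite kernel and discrete image. By Bieberbach's theorem, a discrete group of Euclidean isometries has a finite-index subgroup acting faithfully as a lattice of translations on an invariant affine subspace. A group with a finite normal subgroup and quotient $\Z^k$ contains $\Z^k$ with finite index. The lemma follows.
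\end{proof}

\paragraph{Blocks and Tiles:}
Suppose Theorem~\ref{thm:main} fails in dimension $d$, and take examples requiring more and more pieces. Each lies on a sphere about its centroid, since $\sum_y|z-y|^2$ is constant, and we normalize this to be the unit sphere. Let $X\subset\bR^d$ be their ultraproduct. From now on $\bR$ and $\bC$ are the hyperreal and hypercomplex numbers. By transfer it suffices to partition $X$ into finitely many congruent orbits of hyperfinite abelian groups.

``Finite'' always means standard finite. Constants, degrees and characters are standard, and $s\ll t$ means that $s/t$ is infinitesimal. We use overspill and saturation: an internal set covered by countably many internal sets is covered by finitely many of them.

Write $N(t)=|X\cap B(z,t)|$ for $z\in X$, with closed balls. As before $N(2t)\le5^dN(t)$, and the same doubling bound holds in any orbit. The {\bf galaxy} of $z$ at scale $\rho$ is the set of points at distance $O(\rho)$ from $z$. We equip its part in $X$ with the Loeb measure $\lambda$ obtained by counting and dividing by $N(\rho)$. Balls of radius $O(\rho)$ have finite measure.

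A {\bf torus} is a group $T=(S^1)^n$ over $\bR$ with $n$ finite. It is irreducible in the Zariski topology. A Zariski closed subgroup is cut out by characters and contains a subtorus of finite index. A {\bf flat torus} is a set
\[
V=\Big\{\sum\nolimits_\chi\chi(t)v_\chi:\ t\in T\Big\}\subset\bR^d,
\]
where the distinct characters $\chi$ generate the character group and the $v_\chi\in\bC^d$ are nonzero and orthogonal. It is an algebraic set, on which $T$ acts simply transitively by orthogonal maps. For $g\in T$ we put $|g|=|gy-y|$, which is independent of $y\in V$. We need two facts.
\begin{enumerate}
\item[(T1)] A trigonometric polynomial of constant modulus is a multiple of a character. Hence a trigonometric polynomial map from a torus to $V$ has the form $s\mapsto\varphi(s)y$ for a homomorphism $\varphi$ into $T$. In particular $V$ determines its torus $T_V$, and only finitely many isometries of $V$ fix a given point.
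\item[(T2)] Let $G\le T$ be an internal subgroup of finite rank, for instance a hyperfinite one. The zeros in $G$ of a trigonometric polynomial $f$ lie in finitely many cosets of subtori, on each of which $f$ vanishes identically.
\end{enumerate}
The first holds because the units of a Laurent ring are monomials. The second rests on the theorem of \citet{ESS}: in a subgroup of $(\mathbb{C}^*)^n$ of rank $r$, the equation $a_1x_1+\dots+a_nx_n=1$ has at most $\exp((6n)^{3n}(r+1))$ solutions with no vanishing subsum. To deduce (T2), transfer this and split $f(g)=0$ into minimal vanishing subsums. The ratios of the characters within each subsum take finitely many values, and fixing them defines a coset on which $f$ vanishes.

A {\bf block} is an orbit $L=Ay\subseteq X$, where $\bar L=Ty$ is a flat torus and $A\le T$ is hyperfinite and Zariski dense. It is {\bf good at scale $\rho$} if $\lambda(L\cap B(y,\rho))>0$ and $A$ is internally generated by its elements with $|a|\le s$, for some $s\ll\rho$. A {\bf tile} is a block whose congruent copies inside $X$ cover $X$. We write $A^m$ for the group of $m$th powers.

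\begin{lemma}\label{lem:blocks}
Let $L=Ay$ be good at scale $\rho$ and let $A_1\le A$ be internal.
\begin{enumerate}
\item[(i)] If $A_1$ has finite index, each of its orbits in $L$ has positive measure in every ball of radius $\rho$ centered in $L$. Otherwise each of its orbits is null in every galaxy.
\item[(ii)] Proper algebraic subsets of $\bar L$ meet $L$ in null sets.
\item[(iii)] Only finitely many copies of $L$ in $X$ meet a given ball of radius $O(\rho)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If the index is finite, each coset is represented by a finite product of generators, hence by an element with $|a|\ll\rho$. The first assertion follows by doubling. Conversely, let an orbit have measure $\epsilon>0$ in $B(z,R\rho)$. Its translates by finite powers of a generator have measure at least $\epsilon$ in $B(z,(R+1)\rho)$. So two of the first $O(1/\epsilon)$ translates coincide. Hence $A^m\le A_1$ for some finite $m$, and $[A:A^m]\le m^{\dim T}$.

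(ii) A proper subtorus meets $A$ in a subgroup of infinite index. Apply (T2) and (i).

(iii) Each such copy has measure bounded below in a slightly larger ball. Copies with different closures overlap in null sets by (ii), so finitely many closures occur. For each closure finitely many groups occur, by (T1). Orbits of one group are equal or disjoint.
\end{proof}

We view the galaxy of $z$ in $\R^d$ through the map $\st$ that sends $y$ to the standard part of $(y-z)/\rho$. Let $L=Ay$ meet this galaxy. The elements $a\in A$ with $|a|=O(\rho)$ induce a closed abelian group $\Gamma$ of isometries of $\R^d$, transitive on $\st L$. The orbits of its identity component are the {\bf leaves} of $L$. They are the connected components of $\st L$, and they are closed, congruent and locally finite. Diagonalizing the linear parts, we parametrize a leaf by the Lie algebra of $\Gamma$ as
\begin{equation}\label{eq:leaf}
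\xi\mapsto c+u(\xi)+w(\xi).
\end{equation}
Here $u$ is linear with image $U$, and $w(\xi)\in U^\perp$ is a trigonometric sum with mean zero and constant length $r$. The {\bf axis} $c+U$ depends only on the leaf as a set: among the flats at finite Hausdorff distance from the leaf, it is the closest.

\paragraph{What Equal Distances Reveal:}
Let $y\in L$ and $y'\in L'$ lie in the galaxies of $z$ and $z'$, where $L,L'$ are good blocks with groups $A\le T$ and $A'\le T'$. Call $(z,y,L)$ and $(z',y',L')$ {\bf linked} if there is a subtorus $H\le T\times T'$ such that
\[
|z-ty|=|z'-t'y'|\quad\text{for all }(t,t')\in H,
\]
and $H\cap(A\times A')$ projects to subgroups of finite index in both $A$ and $A'$.

\begin{lemma}\label{lem:link}
Suppose the parts of $X$ in the galaxies of $z,z'\in X$ are covered by locally finite families of good blocks. Let $\pi$ be an internal permutation of $X$ with $|z-y|=|z'-\pi y|$ for all $y$.
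\begin{enumerate}
\item[(i)] For almost every $y$ in the galaxy of $z$, and all $L\ni y$ and $L'\ni\pi y$ in the families, $(z,y,L)$ and $(z',\pi y,L')$ are linked.
\item[(ii)] Every triple $(z,y,L)$ from the first family is linked to some $(z',y',L')$ from the second.
\item[(iii)] For linked triples, the functions $t\mapsto\ip z{ty}$ and $t'\mapsto\ip{z'}{t'y'}$ have the same moments and the same multiset of nonzero Fourier coefficients. The distance from $\st z$ to the leaf of $L$ through $\st y$ equals its primed counterpart. If $L$ and $L'$ are congruent, so does the distance to the axis of that leaf.
\end{enumerate}
\end{lemma}
\begin{proof}
For each of the countably many pairs $L,L'$, (T2) places the solutions $(y,y')\in L\times L'$ of $|z-y|^2=|z'-y'|^2$ in finitely many cosets of subtori $H$. Call such a coset full if $H$ satisfies the finite index condition. A coset that is not full has a null projection by Lemma~\ref{lem:blocks}. Since $\pi$ preserves measure, (i) follows.

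For (ii), take a ball about $z$ containing $B(y,\rho)$. Finitely many $L'$ meet the corresponding ball about $z'$. The projections to $L$ of the associated full cosets form a union of orbits of one finite-index subgroup of $A$. By (i) they cover almost all of $L\cap B(y,\rho)$. By Lemma~\ref{lem:blocks}(i) they cover all of $L$.

For (iii), note that $H$ maps onto $T$ and $T'$, and that the two functions agree on $H$. This gives the first statement. Next, if $(a,a')\in H\cap(A\times A')$, then $|a|=O(\rho)$ if and only if $|a'|=O(\rho)$. These pairs induce a closed subgroup of $\Gamma\times\Gamma'$ whose projections have finite index. Its Lie algebra therefore maps onto those of $\Gamma$ and $\Gamma'$. On it, the squared distance from $\st z$ to the point \eqref{eq:leaf} agrees with its primed counterpart. So the infima agree. This function is the polynomial $|\st z-c-u(\xi)|^2+r^2$ plus a trigonometric sum of mean zero. So the polynomial parts agree too, and their minima give the distances to the axes.
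\end{proof}

Now let $K$ be a tile that is good at scale $\rho$. By Lemma~\ref{lem:blocks}(iii), Lemma~\ref{lem:link} applies to the family of its copies. Consider two leaves $\ell,\ell'$ of copies in one galaxy. Compare each point of $\ell$ with a fixed point of $X$, using (ii) and (iii). Its distances to $\ell'$ and to the axis of $\ell'$ take countably many values. By continuity both are constant on $\ell$. It follows that \emph{leaves are equal or disjoint, and all axes are translates of one subspace $U$}. Let $\hat\ell$ be the point where the axis of $\ell$ meets $U^\perp$. Averaging over \eqref{eq:leaf} gives
\begin{equation}\label{eq:axis}
\dist(\st z,\text{axis of }\ell')^2=|\hat\ell-\hat\ell'|^2+r^2\qquad\text{whenever }\st z\in\ell .
\end{equation}

\paragraph{From Tiles to Tori:}
We can now apply Lemma~\ref{lem:periodic} to the arrangement of the copies.

\begin{proposition}\label{prop:tori}
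Let $K$ be a tile that is good at scale $\rho$, and let $\cG$ be the galaxy of $x\in X$. The copies of $K$ meeting $\cG$ lie in finitely many disjoint flat tori $V$, each with the following properties.
\begin{enumerate}
\item[(i)] $X\cap V\cap\cG$ lies in one orbit of an internal subgroup of $T_V$ of finite rank.
\item[(ii)] For some $c>0$ and all large finite $R$, $|X\cap V\cap B(x,R\rho)|\ge cN(R\rho)$.
\item[(iii)] For each proper subtorus $H<T_V$ there is $C$ such that, for all finite $R\ge1$, every $H$-orbit in $V$ contains at most $CN(R\rho)/R$ points of $X\cap B(x,R\rho)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $T$ be the torus of $K$. Below, $F$ and $F'$ denote images of $\bar K$ under $O(d)$, with vectors $v_\chi$ and $v'_\chi$.

\emph{Step 1: labels.}
Let $p_j(z,F)$ be the mean of $\ip zy^j$ over $y\in F$, and let $q_j(z,F)=\sum_\chi|\ip z{v_\chi}|^{2j}$. Call $F,F'$ \emph{parallel} if all $p_j(\cdot,F')$ and $q_j(\cdot,F')$ are constant on $F$, and vice versa. By Hilbert's basis theorem the conditions with $j\le j_1$, for a finite $j_1$, imply all the others, including those with infinite $j$. Parallel tori have two properties.
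\begin{enumerate}
\item[(P1)] They are equal or disjoint, because the moments determine $\max_{y\in F'}\ip zy$.
\item[(P2)] Each $v'_\chi$ is orthogonal to all but at most one $v_\psi$. Indeed, $\ip z{v'_\chi}$ has constant modulus on $F$, so (T1) applies.
\end{enumerate}
The closures of any two copies $L,L'$ meeting $\cG$ are parallel. For by Lemma~\ref{lem:link}, $p_j(z,\bar L')$ and $q_j(z,\bar L')$ take finitely many values as $z$ runs over a $\rho$-ball of $L$ in $\cG$, and this ball is Zariski dense in $\bar L$.

Define the label $\Phi(F)$ as the list of the real tensors $M_j(F)=\operatorname{mean}_{y\in F}y^{\otimes j}$ and $\sum_\chi(v_\chi v_\chi^*)^{\otimes j}$ for $j\le j_0$. Choose a finite $j_0\ge4j_1$ so large that $\Phi(F)$ determines $F$, and that the relations $\prod\chi^{n_\chi}=1$ are generated by those with $\sum|n_\chi|\le j_0$. Being parallel means that certain variances vanish, so it is a polynomial condition on the two labels. The length of $\Phi(F)$ is constant. For parallel tori and $z\in F$, (P2) gives
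\begin{equation}\label{eq:gram}
\ip{\Phi(F)}{\Phi(F')}=\sum\nolimits_{j\le j_0}\big(p_j(z,F')+q_j(z,F')\big).
\end{equation}

\emph{Step 2: the labeled arrangement is periodic.}
Let $Y$ be the set of pairs $(\hat\ell,\Phi(\bar L))$, where $L$ is a copy meeting $\cG$ and $\ell$ is a leaf of $L$. We call these pairs \emph{sites}. Finitely many have position in a given bounded set. For a site $\sigma$, let $X_\sigma$ be the set of $y\in L\cap\cG$ with $\st y\in\ell$, taken over all $(\ell,L)$ that give $\sigma$. Different sets $X_\sigma$ overlap in null sets.

Put $a=\dim U$. A small fixed neighborhood of a point of a leaf meets no other leaf of the same copy, and by doubling the copy has measure bounded below there. So $\lambda(X_\sigma\cap B(x,R\rho))$ is $O(R^a)$ uniformly, and is $\Theta(R^a)$ uniformly when $R$ is large and $|\hat\sigma|\le R/2$. Let $\omega(\sigma)>0$ be the limit of $R^{-a}\lambda(X_\sigma\cap B(x,R\rho))$ as $R\to\infty$ along a fixed ultrafilter. It does not change if we move the center within $\cG$.

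Let $z\in X_\sigma$ and $y\in X_\tau$. By \eqref{eq:axis}, \eqref{eq:gram} and Lemma~\ref{lem:link}(iii), the quantity $\delta(\sigma,\tau)$ is preserved by links. By Lemma~\ref{lem:link}(i), the sum of $\omega(\tau)$ over all $\tau$ with $\delta(\sigma,\tau)=\gamma$ is therefore independent of $\sigma$. Taking $\gamma=(0,0)$ shows that $\omega$ is constant. So Lemma~\ref{lem:periodic} applies to $Y$.

The resulting group $\Z^k$ acts on the span of the labels by commuting orthogonal maps. After passing to a subgroup of finite index, the Zariski closure of these maps is a torus $S$. The set of all possible labels is an $O(d)$-orbit, hence algebraic. So for a site with label $\Phi(F_1)$ and any $s\in S$, we have $s\Phi(F_1)=\Phi(F_s)$ for a unique $F_s$. By density all tori obtained in this way, from any sites, are parallel. By (P1) the finitely many sets $V=\bigcup_{s\in S}F_s$ are equal or disjoint.

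\emph{Step 3: each $V$ is a flat torus.}
By transfer we may argue analytically. On the universal cover of $S$, the matrices $P_\chi(s)=v_\chi v_\chi^*$ of $F_s$ can be indexed so that they are analytic in $s$. For nearby $s,s'$ we have $P_\chi(s)P_\chi(s')\ne0$. By (P2), $P_\psi(s)P_\chi(s')=0$ for $\psi\ne\chi$, and by analyticity this holds for all $s,s'$. So the ranges of the $P_\chi(s)$ span mutually orthogonal subspaces $E_\chi\subseteq\bC^d$. Let $T$ act on $E_\chi$ by $\chi$. Then every $F_s$ is a $T$-orbit. Moreover, $P_\chi(s)$ is the compression of $M_2(F_s)$ to $E_\chi$, so it is a trigonometric polynomial on $S$.

Over the Laurent ring of $S$, which has unique factorization, $P_\chi$ has rank one and its trace is a unit. So it is the product of a primitive column and a primitive row. As it is Hermitian and semidefinite, $P_\chi=u_\chi u_\chi^*$ for a vector $u_\chi$ of trigonometric polynomials. We scale $u_\chi$ by a phase so that $\sum_\chi u_\chi(1)\in F_1$. Put $h_\chi(s,s')=\ip{u_\chi(s)}{u_\chi(s')}$.

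Fix $n\in\Z^k$. As $\sigma$ runs through our orbit of sites, copies belonging to $\sigma$ and $n\sigma$ come within a uniform distance $O(\rho)$ of each other. By Lemma~\ref{lem:link}(ii,iii), for $z$ in the first copy and $y$ in the second,
\begin{equation}\label{eq:coeff}
\text{the Fourier coefficients of $t\mapsto\ip z{ty}$ lie in a fixed finite set, up to roots of unity.}
\end{equation}
Here roots of unity are meant internally. Thus $|h_\chi(ns,s)|^2$ takes finitely many values for $s\in\Z^k$, and is constant by density. By density again, $|h_\chi|^2$ is invariant under the diagonal action of $S$ on $S\times S$. In a domain graded by a free abelian group, divisors of nonzero homogeneous elements are homogeneous. So the diagonal action multiplies $h_\chi$ by a character. This character is trivial, since $h_\chi(s,s)$ is a nonzero constant. Hence the Fourier coefficients of $u_\chi$ are orthogonal, and $S$ acts unitarily on $E_\chi$ with $u_\chi(s)=s\,u_\chi(1)$.

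Let $\mathbb{T}\supseteq T$ be the torus that multiplies each $E_\chi$ by its own phase. Then $F_s=\theta(s)\,sF_1$ for a unique $\theta(s)\in\mathbb{T}/T$. A generating relation $(n_\chi)$ is a character of $\mathbb{T}/T$. Its value at $\theta(s)$ is a constant times the mean of $\prod_\chi\ip y{u_\chi(s)}^{n_\chi}$ over $y\in F_s$, with negative powers read as powers of the conjugate. By the choice of $j_0$ this is a trigonometric polynomial in $s$. By (T1), $\theta$ is a homomorphism. So $V$ is an orbit of the torus $\{(s,\vartheta)\in S\times\mathbb{T}:\vartheta\in\theta(s)\}$, which acts unitarily. Thus $V$ is a flat torus, $T\le T_V$, and $\Z^k$ has dense image in $T_V/T$.

\emph{Step 4: the three properties.}
The set $X\cap V\cap\cG$ is the union of the $X_\sigma$ over finitely many $\Z^k$-orbits of sites. For (i) it suffices to treat one orbit. Call $n\in\Z^k$ generic if $h_\chi(n,1)\ne0$ for all $\chi$. By density, each basis vector is a difference of two generic elements. Fix a generic $n$ and a lift $g_n\in T_V$ of its image in $T_V/T$. For $z,y$ as in \eqref{eq:coeff}, write $y=bg_nz$ with $b\in T$. The coefficients in \eqref{eq:coeff} are fixed nonzero multiples of the $\chi(b)$. So $b$ lies in a fixed finite set, up to torsion. Finitely many such steps and their inverses connect the orbit, which proves (i).

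The estimates in Step~2 and Lemma~\ref{lem:periodic} show that both $X$ and $X\cap V$ have measure $\Theta(R^{a+k})$ in $B(x,R\rho)$. This is (ii). For (iii), if $T\not\le H$, then $H$-orbits are null by Lemma~\ref{lem:blocks}(ii). If $T\le H$, the preimage of $H/T$ in $\Z^k$ has infinite index. An $H$-orbit then contains the sets $X_\sigma$ of only $O(R^{k-1})$ sites near the ball, and meets no others. So it has measure $O(R^{a+k-1})$ there.
\end{proof}

\paragraph{From Tori to Larger Tiles:}
So far we know the tori, but not how the copies are shifted along them. The next step shows that these shifts are periodic too.

\begin{proposition}\label{prop:periods}
In Proposition~\ref{prop:tori}, there is $t\gg\rho$ such that the tori cover $X\cap B(x,t)$ and (ii) holds up to $R=t/\rho$. Moreover, for each $V$ there is a subgroup $\Lambda\le T_V$ such that $X\cap V$ agrees on $B(x,t)$ with a finite union of $\Lambda$-orbits, and $\{g\in\Lambda:|g|\le2t\}$ is internal.
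\end{proposition}

\begin{proof}
Write $T_V$ additively and identify it with $V$ through a point of $X\cap V\cap\cG$. We may assume it is nontrivial. Let $G$ be the group in (i). Let $W$ be the group of automorphisms of $T_V$ that preserve $|\cdot|$. It is finite and contains $\pm1$.

\emph{Step 1: a counting identity.}
There is a finite union $E$ of cosets of proper subtori with the following property. Let $g\in G\setminus E$ and $z\in G$, and let $y$ lie in the orbit given by (i) in any of the tori. If $|y-z|=|g|$, then $y=z+wg$ for a unique $w\in W$.

To see this, first let $y$ lie in another torus, and apply (T2) to the triples $(z,g,y)$. None of the resulting cosets projects onto the whole $g$-coordinate, since $g=0$ would give $y=z$, while the tori are disjoint. Put their projections into $E$. Next let $y=z+g'$, and apply (T2) to $|g'|^2=|g|^2$. A coset that projects onto the $g$-coordinate has fiber $\{0\}$ over $0$. So it is the graph of a homomorphism preserving $|\cdot|$, which lies in $W$. Put the other projections into $E$, along with the kernels of $w-w'$ for $w\ne w'$.

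By overspill, choose $t\gg\rho$, common to all tori, as follows. The orbits in (i) cover the part of $X$ in the galaxy $\cG'$ of $x$ at scale $t$. Also (ii), and (iii) for the subtori occurring in $E$, hold for all large $R=O(t/\rho)$. From now on we normalize measure by $N(t)$. Put $X'=X\cap V\cap\cG'$ and $X_C=\{z\in X':|z|\le Ct\}$. Then $X_1$ has positive measure, and all cosets of the subtori in $E$ meet $X'$ in null sets. By distance invariance, for $g\in G\setminus E$ with $|g|=O(t)$,
\begin{equation}\label{eq:count}
m(g)=|\{w\in W:z+wg\in X'\}|\quad\text{is independent of }z\in X'.
\end{equation}

\emph{Step 2: the group $G_0$ generated by $X'$ has $\sigma$-finite measure.}
If $y,z\in X_C$ and $y-z\notin E$, then $m(y-z)\ge1$. Evaluating \eqref{eq:count} at $0$ gives $y-z\in WX_{2C}$. For arbitrary $y,z\in X_C$, almost every $z'\in X_C$ has $y-z'\notin E$ and $z'-z\notin E$. So $y-z$ is a sum of two elements of $WX_{2C}$ in at least $|X_C|/2$ ways. Hence $|X_C-X_C|\le\kappa|X_C|$ for a finite $\kappa$. The Pl\"unnecke--Ruzsa inequality \citep{TV} then gives $|nX_C-nX_C|\le\kappa^{2n}|X_C|$, as required.

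Consequently, a measurable subgroup of $G_0$ has positive measure if and only if it has countable index. In particular $E\cap G_0$ is null, since otherwise countably many null sets would cover $X'$.

\emph{Step 3: many periods.}
Let $G_w=\{g\in G_0:wg\in G_0\}$. Let $w_1,\dots,w_r$ be the $w\in W$ for which $G_w$ has positive measure. They include $\pm1$. The intersection of the $G_{w_i}$ has countable index, so it contains an internal set $P$ of finite positive measure. Put $w_0=0$.

For $u\in G_0$, form an $r$-uniform hypergraph with parts $P_0=-(P+\dots+P)$, with $r$ summands, and $P_1=\dots=P_r=P$. It has $O(|P|)$ vertices by Step~2. A tuple $(p_i)_{i\ne j}$ is an edge if
\[
u+\sum\nolimits_{i\ne j}(w_j-w_i)p_i\in X_1 .
\]
A simplex $(p_0,\dots,p_r)$ yields $z=u-\sum w_ip_i$ and $g=\sum p_i$ with $z+w_jg\in X_1$ for $0\le j\le r$. The set $X_1+\sum w_iP$ has finite measure. Averaging over it, we find $u$ such that $u-\sum w_ip_i\in X_1$ for a positive proportion of $(p_1,\dots,p_r)\in P^r$. With $p_0=-(p_1+\dots+p_r)$, these tuples give edge-disjoint simplices.

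The removal lemma \citep{Gowers,NRS} states that an $r$-uniform hypergraph on $n$ vertices with $\epsilon n^r$ edge-disjoint simplices has at least $\eta n^{r+1}$ simplices, where $\eta=\eta(r,\epsilon)>0$. Each $g$ arises from at most $|P|^r$ simplices. So the values of $g$ form a set of positive measure. Discard those in $E$ or in a null $G_w$. For a remaining $g$ we have $m(g)\ge r$, and only $w_1,\dots,w_r$ can contribute to \eqref{eq:count}. So all of them contribute, at every $z\in X'$. In particular $X'+g=X'$.

Let $\Lambda$ consist of the finite sums and differences of an internal set of such $g$ of positive measure. Then $X'$ is a union of $\Lambda$-orbits. By measure, finitely many meet each $X_C$. Each is a countable union of internal sets, so by saturation each meets $X_C$ in an internal set.
\end{proof}

\begin{proposition}\label{prop:grow}
If some tile is good at scale $\rho$, then some tile is good at a scale $s\gg\rho$.
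\end{proposition}

\begin{proof}
We first show that progressions cannot stop. \emph{Let $g$ be orthogonal and $|gz-z|=O(\rho)$. If $g^{-n}z\in X$ for all finite $n\ge1$, then $z\in X$.} Choose a finite $m$ such that the Zariski closure of the powers of $g^m$ is a torus. The negative powers are dense in it. By irreducibility, its orbit through $z$ lies in one of the tori $V$ of this galaxy. By (T1), $g^{mn}z=h^nz$ for some $h\in T_V$. Two of the points $h^{-n}z$ lie in the same $\Lambda$-orbit, so $h^{n}\in\Lambda$ for some finite $n\ge1$. Then $z$ lies in the $\Lambda$-orbit of $h^{-n}z$, and so in $X$.

Now fix $x$ and one of its tori $V$, with $\Lambda$ and $t$ from Proposition~\ref{prop:periods}. In the internal set $\{g\in\Lambda:|g|\le2t\}$, let $g_j$ be a shortest element outside the group internally generated by $g_1,\dots,g_{j-1}$. Then $|g_jg_i^{-1}|\ge|g_j|\ge|g_i|$ for $i<j$. For $y\in V$, the vectors $g_jy-y$ thus have mutual angles of at least $60^\circ$, and there are at most $3^d$ of them. Let $A$ be internally generated by the $g_j$ with $|g_j|=O(\rho)$.

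For $y\in X\cap V\cap\cG$, all finite words in these generators map $y$ into $X$. We extend this to all internal exponents, one generator at a time. A least exponent leading out of $X$ would be infinite, which contradicts the first paragraph. So $Ay\subseteq X$, and $A$ is hyperfinite.

Choose $t'$ with $\rho\ll t'\le t$ such that the other $g_j$ are longer than $2t'$, and the $\Lambda$-orbits of Proposition~\ref{prop:periods} that miss $\cG$ also miss $B(x,t')$. Then finitely many orbits $Ay$ cover $X\cap V\cap B(x,t')$. Replace $A$ by a subgroup $A^m$ whose Zariski closure is a torus. Its orbits in $V$ are congruent, so by (ii) these blocks are good at every scale $s$ with $\rho\ll s\ll t'$. We do this for each $V$. Thus, for all small enough $s\gg\rho$, finitely many good blocks cover the part of $X$ in the galaxy of $x$ at scale $s$.

Let $A_0x$ be one of these blocks through $x$. Given any $z\in X$, choose $s$ small enough for both $x$ and $z$, and apply Lemma~\ref{lem:link}(ii) to $(x,x,A_0x)$. The linked triple has $y'=z$. The link is an isometry from an orbit $A_0^mx$ onto a subset of $X$ containing $z$, for some finite $m$. By saturation one $m$ works for all $z$. So $A_0^mx$ is the required tile.
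\end{proof}

\paragraph{Counting the Scales:}
It remains to show that this process ends.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A single point is a tile that is good at half the minimum distance. Suppose $K\ni x$ is a tile that is good at a scale $s$. By doubling, a ball of radius $3s$ about a point of $K$ contains at most a constant times as many points of $X$ as the ball of radius $s$ contains points of $K$. We use this on maximal $2s$-separated subsets of $K$.

\emph{Case 1: all of $X$ is within distance $s$ of $K$.} Then $|X|=O(|K|)$. So $K$ is good at an infinite scale, where one galaxy contains $X$. By Propositions~\ref{prop:tori} and~\ref{prop:periods}, $X$ is a finite disjoint union of sets $X\cap V$, each a finite union of orbits of an internal group $\Lambda\le T_V$. Each $V$ contains a copy $Ay$ of $K$ with $A\le T_V$. Finitely many $\Lambda$-orbits cover it, so $A^m\le\Lambda$ for a finite $m$, which we take common to all $V$. As $|X|=O(|A^m|)$, each $X\cap V$ splits into finitely many $A^m$-orbits. They are congruent across all $V$, and we are done.

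\emph{Case 2: otherwise.} Let $y$ be nearest to $x$ among the points of $X$ at distance more than $s$ from $K$. Put $\rho=\dist(y,K)$, so $s<\rho\le|x-y|$. All of $X\cap B(x,\rho/2)$ is within $s$ of $K$. Hence $N(\rho/2)=O(|K\cap B(x,3\rho)|)$, and by doubling $K$ is good at scale $\rho$.

At this scale, call $y'\in X$ \emph{foreign} to $z\in X$ if it lies in the galaxy of $z$, but $\st y'$ and $\st z$ lie on different leaves. The point $y$ is foreign to its nearest point in $K$. By Lemma~\ref{lem:link}(ii,iii), the set of distances from $z$ to its foreign points is independent of $z$. Leaves are closed, disjoint and locally finite. So the foreign points in $B(z,\rho)$ form an internal set, and the least such distance $\Delta$ exists and has the order of $\rho$. Now apply Proposition~\ref{prop:grow} at scale $\rho$, and repeat with the new tile.

Suppose Case~2 occurs $J$ times, with least distances $\Delta_1\ll\dots\ll\Delta_J$. Fix $z\in X$ and choose $y_j$ foreign to $z$ in round $j$, with $|y_j-z|=\Delta_j$. For $i<j$, the points $y_i$ and $z$ have the same standard part in round $j$. So $y_j$ is foreign to $y_i$, and
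\[
|y_j-y_i|\ge|y_j-z|\ge|y_i-z| .
\]
The vectors $y_j-z$ have mutual angles of at least $60^\circ$, so $J\le3^d$. Case~1 is therefore reached.
\end{proof}

\section{Illustration: The Limits of Kernel Lifting}
We now use Theorem~\ref{thm:main} to answer a practical question {\bf (Q)}: how much can fractional symmetry compress a kernel machine in fixed dimension? Let $Q^\gamma_{xy}=\exp(-\gamma|x-y|^2)$ be the Gaussian kernel matrix of a dataset. \citet{MKK} showed that counting partitions are equitable for it. The converse holds as well.

\begin{proposition}\label{prop:kernel}
For all but finitely many $\gamma>0$, every equitable partition of $Q^\gamma$ is a counting partition. For a dataset in $\Q^d$, this holds for every rational $\gamma>0$.
\end{proposition}
\begin{proof}
If an equitable partition is not counting, we get a nontrivial integer relation among the numbers $e^{-\gamma r}$, where $r$ runs over the squared distances. There are finitely many partitions, and a nonzero exponential sum has finitely many real zeros. In the rational case the relation contradicts the transcendence of $e$.
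\end{proof}

No such statement holds for the linear kernel, where every centered dataset has an equitable partition with one class. For the Gaussian kernel we obtain a bound that covers all data given in floating point.

\begin{corollary}
Take $n$ distinct points in $\Q^d$ and a rational $\gamma>0$. Every equitable partition of $Q^\gamma$ has at least $n/(3^{d^2}C(d))$ classes. The same holds for equitable partitions of the SVM dual that respect the labels.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:kernel} and Theorem~\ref{thm:main}, each class consists of at most $C(d)$ orbits. The group of each orbit fixes its centroid and acts rationally on the span of its differences. By Minkowski's theorem a finite subgroup of $GL_d(\Q)$ embeds in $GL_d(\mathbb{F}_3)$. So each orbit has at most $3^{d^2}$ points. The labels in the SVM dual only change the signs of whole blocks of the matrix.
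\end{proof}

Approximate lifting can do better, since it may move the points into a more symmetric position. For data that fill a ball, the optimal rate is as follows.

\begin{corollary}
Among all datasets that are $\varepsilon$-dense subsets of the unit ball in $\R^d$, the least number of classes in a counting partition is $\Theta_d(\varepsilon^{-\lceil d/2\rceil})$ as $\varepsilon\to0$.
\end{corollary}
\begin{proof}
An abelian orbit in the unit ball lies in at most $2^d$ products of at most $\lfloor d/2\rfloor$ circles of radius at most $2$. By Theorem~\ref{thm:main}, each class is covered by $O_d(\varepsilon^{-\lfloor d/2\rfloor})$ balls of radius $\varepsilon$. The whole dataset needs $\Omega_d(\varepsilon^{-d})$ of them, which gives the lower bound.

For the upper bound, let $(\Z/m\Z)^{\lfloor d/2\rfloor}$ rotate the coordinate planes, with $m=\Theta_d(1/\varepsilon)$. Take a grid of mesh $\Theta_d(\varepsilon)$ in the $\lfloor d/2\rfloor$ radii, and in the last coordinate if $d$ is odd. The orbits of the grid points in the ball are $\varepsilon$-dense and form a counting partition.
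\end{proof}

This answers {\bf (Q)}. Exact lifting of rational data saves a constant factor. Moving the data by $\varepsilon$ can reduce $\varepsilon^{-d}$ variables to the order of $\varepsilon^{-\lceil d/2\rceil}$, and no counting partition does better.

\section{Conclusions}
In fixed dimension, every color class is assembled from boundedly many congruent abelian orbits. Every such orbit is itself distance-invariant, so nothing more can be required of the pieces. By Proposition~\ref{prop:twist}, their groups cannot in general be combined into one. Fractional symmetry can therefore compress arbitrarily more than exact symmetry, but only because it detects symmetric pieces whose symmetries do not extend to the whole dataset.

Two questions remain. The proof uses compactness and gives no explicit value for $C(d)$. It also does not list the ways in which the pieces may be placed relative to each other.

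\small
\begin{thebibliography}{99}

\bibitem[Boyle and Lind(1997)]{BL}
M.~Boyle and D.~Lind. Expansive subdynamics. \emph{Trans. Amer. Math. Soc.}, 349:55--102, 1997.

\bibitem[Delle Rose et~al.(2023)]{DR}
V.~Delle Rose, A.~Kozachinskiy, C.~Rojas, M.~Petrache, and P.~Barcel\'o. Three iterations of $(d-1)$-WL test distinguish non isometric clouds of $d$-dimensional points. In \emph{NeurIPS}, 2023.

\bibitem[Delone et~al.(1976)]{DDSG}
B.~N. Delone, N.~P. Dolbilin, M.~I. Shtogrin, and R.~V. Galiulin. A local criterion for regularity of a system of points. \emph{Soviet Math. Dokl.}, 17:319--322, 1976.

\bibitem[Evertse et~al.(2002)]{ESS}
J.-H. Evertse, H.~P. Schlickewei, and W.~M. Schmidt. Linear equations in variables which lie in a multiplicative group. \emph{Ann. of Math.}, 155:807--836, 2002.

\bibitem[Gowers(2007)]{Gowers}
W.~T. Gowers. Hypergraph regularity and the multidimensional Szemer\'edi theorem. \emph{Ann. of Math.}, 166:897--946, 2007.

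\bibitem[Grohe et~al.(2014)]{GKMS}
M.~Grohe, K.~Kersting, M.~Mladenov, and E.~Selman. Dimension reduction via colour refinement. In \emph{ESA}, 2014.

\bibitem[Gromov(1978)]{Gromov}
M.~Gromov. Almost flat manifolds. \emph{J. Differential Geom.}, 13:231--241, 1978.

\bibitem[Jordan(1878)]{Jordan}
C.~Jordan. M\'emoire sur les \'equations diff\'erentielles lin\'eaires \`a int\'egrale alg\'ebrique. \emph{J. Reine Angew. Math.}, 84:89--215, 1878.

\bibitem[Kirchheim and Preiss(2002)]{KP}
B.~Kirchheim and D.~Preiss. Uniformly distributed measures in Euclidean spaces. \emph{Math. Scand.}, 90:152--160, 2002.

\bibitem[Laurain and Petrache(2019)]{LP}
P.~Laurain and M.~Petrache. Classification of uniformly distributed measures of dimension $1$ in general codimension. arXiv:1905.09601, 2019.

\bibitem[Mladenov et~al.(2016)]{MKK}
M.~Mladenov, L.~Kleinhans, and K.~Kersting. Lifted convex quadratic programming. arXiv:1606.04486, 2016.

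\bibitem[Nagle et~al.(2006)]{NRS}
B.~Nagle, V.~R\"odl, and M.~Schacht. The counting lemma for regular $k$-uniform hypergraphs. \emph{Random Structures Algorithms}, 28:113--179, 2006.

\bibitem[Pham et~al.(2026)]{PTS}
T.~Pham, T.~D. Tran, and C.-Y. Shen. When does an $n$-point set look like a regular $n$-gon? arXiv:2612.00068, 2026.

\bibitem[Pozdnyakov and Ceriotti(2022)]{PC}
S.~N. Pozdnyakov and M.~Ceriotti. Incompleteness of graph neural networks for points clouds in three dimensions. \emph{Mach. Learn.: Sci. Technol.}, 3:045020, 2022.

\bibitem[Preiss(1987)]{Preiss}
D.~Preiss. Geometry of measures in $\R^n$: distribution, rectifiability, and densities. \emph{Ann. of Math.}, 125:537--643, 1987.

\bibitem[Tao and Vu(2006)]{TV}
T.~Tao and V.~Vu. \emph{Additive Combinatorics}. Cambridge University Press, 2006.

\bibitem[Zhu and Chen(2026)]{ZC}
B.~Zhu and Z.~Chen. Exact instance compression for convex empirical risk minimization via color refinement. arXiv:2602.00437, 2026.

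\end{thebibliography}
\end{document}
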